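# Relational Pooling for Real-Valued Graphs: Optimal Depth and Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Pooling (RP) represents a graph by averaging a permutation-sensitive function over all orderings of its vertices. Murphy et al. (2019) proved that RP separates all nonisomorphic graphs when the attributes come from a finite set and the averaged function is a universal approximator. We remove both requirements. For graphs described by $D$ real numbers, we construct a ReLU network with two hidden layers, polynomially many units and fewer than $2D$ outputs whose RP separates all nonisomorphic graphs and is bi-Lipschitz. The depth is optimal, since one hidden layer fails at every width. The number of outputs is asymptotically optimal, since every continuous representation that separates such graphs needs $(2-o(1))D$ coordinates, whatever its architecture.

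## 1 Introduction

Graphs that arise in chemistry, physics and network analysis carry real measurements such as distances, charges and flows. A representation of these graphs should ignore the order of the vertices and retain everything else. It should also be stable: two graphs should have close representations exactly when they are close after relabeling.

Murphy et al. (2019) obtain invariance by averaging an arbitrary function $f$ over all vertex orderings. Their Theorem 2.1 states that this average can be most expressive when the attributes come from a finite set. In their proof, $f$ is a one-hot code of the labeled graph, so it has exponentially many outputs.

Later work handles real attributes in two ways, both with about $2D$ outputs for graphs with $D$ entries. Averages of small analytic networks separate all graphs (Amir et al., 2023), but no differentiable invariant of graphs is bi-Lipschitz (Cahill et al., 2024). Max filters and coorbit embeddings are bi-Lipschitz (Cahill et al., 2025; Balan & Tsoukanis, 2023a,b), but they maximize or sort over all $n!$ orderings. Using one as $f$ puts that whole computation inside each term of the average. This leaves two questions. Can the average of a *small* network be both most expressive and stable? And is the factor two in the dimension necessary?

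*Contributions.* We answer both questions affirmatively. (1) We construct a polynomial-size ReLU network with two hidden layers whose RP is most expressive and bi-Lipschitz on all real-attributed graphs of a given order. (2) We show that one hidden layer never suffices. (3) We prove that any continuous most-expressive representation of $n$-vertex graphs has dimension at least $2D-O(n^{5/3})$, where $D=\Theta(n^2)$. To our knowledge, the previous lower bound for arbitrary continuous representations was $D$.

## 2 Relational Pooling with Real Attributes

**Notation.** Graphs have vertex set $\{1,\dots,n\}$ with $n\ge3$. Each vertex has $d_v\ge0$ real attributes, and each pair of distinct vertices has $d_e\ge1$. Pairs are ordered for directed graphs and unordered for undirected graphs; all results cover both cases. A graph is thus a vector $x\in\mathbb R^D$, where

$$D=nd_v+n(n-1)d_e\qquad\text{or}\qquad D=nd_v+\tbinom n2d_e .$$

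Its coordinates fall into $\kappa=d_v+d_e$ *channels*, one for each attribute. A relabeling $\pi\in S_n$ permutes the coordinates within each channel, and we write $\pi x$ for the result. The distance

$$d(x,y)=\min_{\pi\in S_n}\|x-\pi y\|_2$$

vanishes exactly on isomorphic pairs. We write $\sigma(t)=\max(t,0)$.

**Joint RP.** For $f:\mathbb R^D\to\mathbb R^{d_h}$, the RP representation is

$$\bar f(x)=\frac1{n!}\sum_{\pi\in S_n}f(\pi x).\tag{1}$$

We call $d_h$ the *embedding dimension*. An invariant map is *most expressive* if it takes different values on nonisomorphic graphs.

### 2.1 Representation Power

Our first result replaces the finite attribute set by $\mathbb R$ and the universal approximator by a small network.

**Theorem 2.1.** *There is a ReLU network $f:\mathbb R^D\to\mathbb R^{2D-\kappa}$, with two hidden layers and $O(D^8)$ units, for which $\bar f$ is most expressive on all of $\mathbb R^D$. Moreover, there are constants $0<L_-\le L_+$, depending on $f$, such that*

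$$L_-\,d(x,y)\le\|\bar f(x)-\bar f(y)\|_2\le L_+\,d(x,y)\qquad\text{for all }x,y\in\mathbb R^D .$$

The construction is randomized, runs in polynomial time, and succeeds with probability at least $1-1/D$. Proofs are in the Supplementary Material.

The next two theorems show that neither the depth nor the leading term of the dimension can be improved.

**Theorem 2.2.** *If $f$ is a ReLU network with one hidden layer, of any width and output dimension, then $\bar f$ takes the same value on two nonisomorphic graphs in $[0,1]^D$.*

**Theorem 2.3.** *Fix $d_v\ge0$ and $d_e\ge1$. There is a constant $C_0$ such that the following holds for all sufficiently large $n$. If $F:[0,1]^D\to\mathbb R^m$ is continuous and invariant and*

$$m\le 2D-C_0n^{5/3},$$

*then $F(x)=F(y)$ for two graphs with $d(x,y)\ge n^{-3}$. Both graphs can be chosen to have no nontrivial automorphism.*

The least embedding dimension of a continuous most-expressive RP is therefore $(2-o(1))D$. Theorem 2.3 assumes nothing about the form of $F$, so it also applies to max filters, frame averaging and higher-order graph networks, whenever these are continuous.

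*Remark 2.1.* For some orders the error term is linear. For undirected weighted graphs ($d_v=0$, $d_e=1$) with $n=2^R+2$ vertices, the least dimension lies between $(n-2)(n-3)$ and $n(n-1)-1$.

*Remark 2.2.* The proof of Theorem 2.1 works for any group of coordinate permutations, with $\kappa$ the number of its orbits on coordinates. It therefore covers separate RP for bipartite graphs, as well as hypergraphs. Graphs with fewer than $n$ vertices can be padded, using one more channel to mark the true vertices. An adjacency indicator can likewise be stored as a channel.

### 2.2 Neural Network Architecture

A vector is determined by its multiset of entries together with its *rank vector*

$$z(x)_i=\#\{k:x_k<x_i\}\in\{0,\dots,D-1\}.$$

The usual ReLU networks for sorting have depth growing with $D$, and ranks are discontinuous, so we compute neither directly. Instead, each pair of coordinates $a,b\in\{1,\dots,D\}$ supplies a unit of length

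$$s_{ab}=x_a-x_b,$$

against which the other entries are measured. This gives two families of features.

*Gap features.* Define

$$C_{ab}=\sum_i\big[\sigma(x_i-x_b)-\sigma(x_i-x_a)\big],$$

$$T_{ab}=\sum_i\big[\sigma(x_i-x_a)+\sigma(x_i-x_b)-\sigma(2x_i-x_a-x_b)\big].$$

If $x_a>x_b$ and no entry lies strictly between them, then $T_{ab}=0$ and $C_{ab}/s_{ab}$ counts the entries above this gap. Put $K=8D^2$. For integers $1\le j<D$ and $2\le M\le D^2$, let

$$\psi_{j,M}(x)=\sum_{a,b}\sigma\Big(\sigma(s_{ab})-K\,\big|C_{ab}-MT_{ab}-j\,\sigma(s_{ab})\big|\Big).\tag{2}$$

These functions are invariant under all permutations of the $D$ coordinates.

**Proposition 2.1.** *The values $\psi_{j,M}(x)$ determine the sequence of differences between consecutive sorted entries of $x$.*

*Order features.* Define the soft ranks

$$r^{ab}_i=\sum_k\big[\sigma(x_i-x_k)-\sigma(x_i-x_k-s_{ab})\big].$$

Draw $w_1,\dots,w_{2D+1}$ independently and uniformly from $\{1,\dots,D^3\}^D$. For $1\le\ell\le 2D+1$ and integers $0\le\theta<D^5$, let

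$$\varphi_{\ell,\theta}(x)=\sum_{a,b}\sigma\big(\langle w_\ell,r^{ab}\rangle-\theta\,\sigma(s_{ab})\big).\tag{3}$$

An average of nonnegative numbers is positive exactly when one of them is. This lets RP detect a maximum over orderings that $f$ itself never computes.

**Proposition 2.2.** *With probability at least $1-1/D$, the following holds for all $x,y\in\mathbb R^D$ simultaneously. If $\bar\varphi_{\ell,\theta}(x)=\bar\varphi_{\ell,\theta}(y)$ for all $\ell$ and $\theta$, then $z(y)=\pi z(x)$ for some $\pi\in S_n$.*

*The network.* Let $\Phi$ collect all the features (2) and (3). Let $\mu(x)\in\mathbb R^\kappa$ list the channel means, and let $x^\circ$ be $x$ with these means subtracted. We take

$$f(x)=\big(\mu(x),\,A\,\Phi(x^\circ)\big),\tag{4}$$

where $A$ is a standard Gaussian matrix with $2(D-\kappa)$ rows.

### 2.3 Tractability

Each term of (1) now costs polynomially many arithmetic operations, so the permutation-sampling estimator of Murphy et al. (2019) can be applied to it. Our guarantees, however, concern the exact average, which still has $n!$ terms. We give no bound on $L_+/L_-$ or on the number of samples needed to separate two graphs. We have not optimized the exponent in $O(D^8)$.

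## 3 Related Work

RP extends Janossy pooling from sequences to graphs. Much of its later theory concerns message passing with node identifiers or random features (Abboud et al., 2021; Zhou et al., 2023; Gonon et al., 2026). Our subject is exact separation over a continuum of attributes by one finite network.

Dym & Gortler (2025) showed how to extract $2D+1$ separating invariants from a semialgebraic family. Amir et al. (2023) extended this to analytic families. Applied to the uniform measure on an orbit, their results give a most-expressive RP with one analytic layer. They also proved that summing a piecewise linear function over the *elements* of a multiset is not injective. Theorem 2.2 is a local argument in the same spirit, while Theorem 2.1 shows that averaging over *orderings* escapes the obstruction at depth two. Hordan et al. (2026) bound the degree of separating polynomials for weighted graphs.

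Cahill et al. (2025) proved that $2D$ generic max filters separate the orbits of a finite group. Balan & Tsoukanis (2023a,b) reached dimension $2D-\kappa$ with coorbits and showed that injective coorbit embeddings are bi-Lipschitz. Theorem 2.1 attains the same dimension with the average of a polynomial-size network. Our order features encode max filters of the rank vector, and we analyze them with the isolation lemma (Mulmuley et al., 1987) in the integer form of Klivans & Spielman (2001). The final generic projection is standard. The polyhedral argument that turns injectivity into a bi-Lipschitz bound appears in Sverdlov et al. (2024).

Invariance of domain gives the lower bound $D$. Wagstaff et al. (2019) and Syed et al. (2026) prove lower bounds for particular set architectures. Dufresne & Jeffries (2015) obtain bounds that can approach $2D$ for *polynomial* separating sets over algebraically closed fields; these do not apply to continuous maps of real inputs. For the group $\{\pm1\}$, the topological obstruction goes back to Hopf (1941), and Lemma A.1 with $R=1$ is a case of his argument. Chisholm (1979) used related characteristic classes for $k$-regular maps. We use the cohomological index method of Fadell & Husseini (1988) and the triangular invariants of Mùi (1975). What we add is a family of representations for which the obstruction is nearly twice the dimension, and a way to fit one of them into almost all the coordinates of a graph of any large order.

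## 4 Conclusions

RP is most expressive for arbitrary real attributes, and it needs only a polynomial-size ReLU network to be so. Two hidden layers are necessary and sufficient, and the least embedding dimension is $(2-o(1))D$. It remains to determine the second-order term of that dimension, the least width, and the best distortion attainable with a polynomial-size $f$.

## References

Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Balan, R. and Tsoukanis, E. G-invariant representations using coorbits: bi-Lipschitz properties. Preprint, 2023a.

Balan, R. and Tsoukanis, E. G-invariant representations using coorbits: injectivity properties. Preprint, 2023b.

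Cahill, J., Iverson, J. W., and Mixon, D. G. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.

Cahill, J., Iverson, J. W., Mixon, D. G., and Packer, D. Group-invariant max filtering. *Found. Comput. Math.*, 2025.

Chisholm, M. E. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proc. Amer. Math. Soc.*, 1979.

Dufresne, E. and Jeffries, J. Separating invariants and local cohomology. *Adv. Math.*, 2015.

Dym, N. and Gortler, S. J. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.

Fadell, E. and Husseini, S. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.

Gonon, L., Meyer-Brandis, T., and Weber, N. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

Hopf, H. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.*, 1941.

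Hordan, S., Derksen, H., Petrache, M., and Dym, N. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

Klivans, A. and Spielman, D. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.

Milnor, J. and Stasheff, J. *Characteristic Classes*. Princeton University Press, 1974.

Mùi, H. Modular invariant theory and cohomology algebras of symmetric groups. *J. Fac. Sci. Univ. Tokyo*, 1975.

Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

Murphy, R. L., Srinivasan, B., Rao, V., and Ribeiro, B. Relational pooling for graph representations. *ICML*, 2019.

Sverdlov, Y., Davidson, Y., Dym, N., and Amir, T. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. Preprint, 2024.

Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

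Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019.

Zhou, C., Wang, X., and Zhang, M. From relational pooling to subgraph GNNs: a universal framework for more expressive graph neural networks. *ICML*, 2023.

---

# Supplementary Material

## Proof of Proposition 2.1

By invariance, we may assume $x_1\ge\dots\ge x_D$ and $y_1\ge\dots\ge y_D$. Write $\lambda_k=x_k-x_{k+1}$ and $\lambda'_k=y_k-y_{k+1}$, and suppose these sequences differ. Among the indices where they differ, choose $j$ minimizing $\min(\lambda_j,\lambda'_j)$. Exchanging $x$ and $y$ if necessary, assume $\lambda_j<\lambda'_j$. Then

$$\lambda_k<\lambda_j\quad\Longrightarrow\quad\lambda'_k=\lambda_k .\tag{5}$$

We will find $M$ with $\psi_{j,M}(x)<\psi_{j,M}(y)$.

Let $h_{ab}\ge0$ denote the $(a,b)$ term of (2). It vanishes if $s_{ab}\le0$. For a pair with $s=s_{ab}>0$, let $J$ be the number of entries greater than $(x_a+x_b)/2$, so that $a\le J<b$. Put

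$$T^+=\sum_{i=a}^{J}(x_a-x_i),\qquad T^-=\sum_{i=J+1}^{b}(x_i-x_b).$$

The $i$th summand of $C=C_{ab}$ is $x_i-x_b$ clipped to $[0,s]$. The $i$th summand of $T=T_{ab}$ is the distance from $x_i$ to $\{x_a,x_b\}$ if $x_i\in[x_b,x_a]$, and is zero otherwise. Hence $T=T^++T^-$ and $C=Js-T^++T^-$, which gives

$$|C-MT-Js|=(M+1)T^++(M-1)T^- .\tag{6}$$

**(1) For some $M$, every pair with $h_{ab}(x)>0$ has $J=j$.** Suppose that $J\ne j$ and $h_{ab}(x)>0$. Then

$$|C-MT-js|<s/K.\tag{7}$$

Since $|J-j|\ge1$, the left side of (6) exceeds $s/2$. Its right side is at most $(M+1)T\le KT/4$. Thus $T>2s/K$.

If (7) held for two different integers $M$, we would have $T<2s/K$. So each pair rules out at most one value of $M$. There are at most $\binom D2$ pairs with $s>0$ and there are $D^2-1$ values of $M$, so some value remains. Fix it.

**(2) For this $M$, we have $h_{ab}(y)\ge h_{ab}(x)$ for every pair.** We may assume $h_{ab}(x)>0$. Then $J=j$, and (6) gives

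$$h_{ab}(x)=s-K\big[(M+1)T^++(M-1)T^-\big].\tag{8}$$

Since $M\ge2$, it follows that $T<s/K$. The gaps between positions $a$ and $b$, other than $\lambda_j$, have sum

$$(x_a-x_j)+(x_{j+1}-x_b)\le T<s/K.$$

Each of them is therefore smaller than $\lambda_j$, which exceeds $s-s/K$. By (5), they are unchanged in $y$.

Passing from $x$ to $y$ thus increases $s$ by $\lambda'_j-\lambda_j$, keeps the midpoint inside the $j$th gap, and preserves $T^+$ and $T^-$. By (8), the term increases.

**(3) One term increases strictly.** The pair $(a,b)=(j,j+1)$ contributes $\lambda_j$ for $x$ and $\lambda'_j$ for $y$, even when $\lambda_j=0$. Hence $\psi_{j,M}(x)<\psi_{j,M}(y)$. ∎

## Proof of Proposition 2.2

If $s_{ab}\le0$, then every $r_i^{ab}\le0$, so the $(a,b)$ term of (3) vanishes. If $s_{ab}>0$, then

$$r_i^{ab}=\sum_k\min\{\sigma(x_i-x_k),s_{ab}\}\le s_{ab}\,z(x)_i .$$

Equality holds for all $i$ when $s_{ab}$ is the smallest positive difference between two entries of $x$. Since $w_\ell$ has positive entries,

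$$\varphi_{\ell,\theta}(x)>0\iff\langle w_\ell,z(x)\rangle>\theta .$$

This also holds for constant $x$, where both sides are false. As $z(\pi x)=\pi z(x)$ and $\varphi_{\ell,\theta}\ge0$, we obtain

$$\bar\varphi_{\ell,\theta}(x)>0\iff\max_{\pi}\langle w_\ell,\pi z(x)\rangle>\theta .$$

The maximum is an integer in $[0,D^5)$, so the pooled features determine it.

Now fix $z,z'\in\{0,\dots,D-1\}^D$ in different orbits, and let $Z$ be the union of the two orbits. If their maxima agree for a vector $w$, then $\langle w,\cdot\rangle$ has two distinct maximizers on $Z$.

Fix all coordinates of $w$ except the $i$th. The maximum over $Z$ is a convex piecewise linear function of that coordinate, with slopes in $\{0,\dots,D-1\}$. It has at most $D-1$ breakpoints, and two maximizers can differ in coordinate $i$ only at a breakpoint. Summing over $i$, a uniformly random $w$ gives equal maxima with probability at most $D(D-1)/D^3<1/D$.

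All $2D+1$ vectors therefore fail on $(z,z')$ with probability at most $D^{-2D-1}$. A union bound over the at most $D^{2D}$ pairs completes the proof. ∎

## Proof of Theorem 2.1

**Size and depth.** The quantities $\sigma(s_{ab})$, $C_{ab}$, $T_{ab}$ and $r_i^{ab}$ are linear combinations of the $D^4$ units $\sigma(x_i+x_j-x_k-x_l)$, where indices may repeat. These units form the first hidden layer.

Each term of (3) is one unit of the second layer. Each term of (2) is a linear combination of three such units, because

$$\sigma(p-|u|)=\sigma(u+p)-2\sigma(u)+\sigma(u-p)\qquad\text{for }p\ge0 .$$

So (2) uses $O(D^5)$ second-layer units and (3) uses $O(D^8)$.

Centering is absorbed into the input weights, and $A$ into the output weights. The channel means pass through both layers by the identity $u=\sigma(u)-\sigma(-u)$. There are no biases, so $f$ and $\bar f$ are positively homogeneous, continuous and piecewise linear.

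**Separation before projection.** Assume the event of Proposition 2.2. Let $x,y$ have zero channel means and satisfy $\bar\Phi(x)=\bar\Phi(y)$.

Since $\bar\psi_{j,M}=\psi_{j,M}$, Proposition 2.1 shows that $x$ and $y$ have the same sorted gaps. Both have sum zero, so they have the same multiset of entries. Proposition 2.2 gives $\pi$ with $z(y)=z(\pi x)$. The $i$th entry of any vector is its $(z_i+1)$th smallest entry, and hence $y=\pi x$.

**Projection.** The centered vectors form a space of dimension $D-\kappa$. This space is covered by finitely many cones on each of which $\bar\Phi$ is linear. The differences $\bar\Phi(x)-\bar\Phi(y)$ therefore lie in finitely many linear subspaces of dimension at most $2(D-\kappa)$. Almost surely, $A$ is injective on each of them.

Centering commutes with relabeling, so $\bar f(x)=(\mu(x),A\bar\Phi(x^\circ))$. If $\bar f(x)=\bar f(y)$, then $\mu(x)=\mu(y)$ and $y^\circ=\pi x^\circ$ for some $\pi$. Thus $y=\pi x$.

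**Stability.** On $\mathbb R^{2D}$, consider

$$\alpha(x,y)=\|\bar f(x)-\bar f(y)\|_1,\qquad\beta(x,y)=\min_\pi\|x-\pi y\|_1 .$$

Both functions are nonnegative, positively homogeneous, continuous and piecewise linear, and they have the same zeros. Cover $\mathbb R^{2D}$ by finitely many closed polyhedral cones on which both are linear, and choose finitely many generators for each cone.

At each generator, $\alpha$ and $\beta$ are both zero or both positive. So there are positive constants $c_-,c_+$ with $c_-\beta\le\alpha\le c_+\beta$ at all generators. By linearity, these inequalities hold throughout each cone. Equivalence of norms gives the stated bounds. ∎

## Proof of Theorem 2.2

The average $\bar f$ is again an affine map plus a finite linear combination of ReLUs of affine functions. Let $x_*$ be the graph whose entries all equal $1/2$.

Near $x_*$, a unit is affine unless its argument vanishes at $x_*$. For the units whose argument vanishes, use $\sigma(u)-\sigma(-u)=u$. It follows that there is a linear map $\Lambda$ with

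$$\bar f(x_*+y)-\bar f(x_*-y)=\Lambda y$$

for all small $y$. Invariance gives $\Lambda\pi y=\Lambda y$. Averaging over $\pi$ shows that $\Lambda y=0$ whenever $y$ has zero channel means.

An edge channel has $N\ge3$ coordinates. Let $y$ equal $(N-1)\varepsilon$ on one of them, $-\varepsilon$ on the others, and zero elsewhere. For small $\varepsilon>0$, the graphs $x_*\pm y$ lie in $[0,1]^D$ and have the same representation. Their largest entries differ, so they are not isomorphic. ∎

## Proof of Theorem 2.3

We find a collision near a graph whose automorphism group is $E=(\mathbb Z/2)^R$. Lemma A.1 is a Borsuk–Ulam statement for certain representations of $E$. Lemma A.2 transfers it to graphs. Lemma A.3 chooses an action of $E$ for which the representation fills almost all of $\mathbb R^D$.

*Preliminaries.* Cohomology has coefficients in $\mathbb F_2$, and $S(U)$ is the unit sphere of an orthogonal representation $U$. A character is a homomorphism $\chi$ to $\mathbb F_2$, and it acts on a real line by $(-1)^\chi$. We use three standard facts about an elementary abelian $2$-group $\Gamma$ acting on a compact manifold $Y$ (Milnor & Stasheff, 1974; Fadell & Husseini, 1988).

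- **(F1)** The ring $H_\Gamma^*(\mathrm{pt})$ is the polynomial ring on a basis of the characters. The mod 2 Euler class $e(U)$ of a direct sum of characters is their product.
- **(F2)** If $e(U)$ is not a zero divisor in $H_\Gamma^*(Y)$, then $H_\Gamma^*(Y\times S(U))=H_\Gamma^*(Y)/(e(U))$. This follows from the Gysin sequence.
- **(F3)** If there is a continuous equivariant map $Y\to U\setminus\{0\}$, then $e(U)=0$ in $H_\Gamma^*(Y)$.

Let $R\ge1$, and fix a basis $\xi_1,\dots,\xi_R$ of the characters of $E$. Let $W_i$ be the direct sum of the $2^{i-1}$ characters in $\xi_i+\operatorname{span}(\xi_1,\dots,\xi_{i-1})$.

Call powers of two $q_1,\dots,q_R\ge1$ *admissible* if the numbers $b_i=2^{i-1}q_i$ are nondecreasing. For such a sequence, put

$$B=\sum_i b_i,\qquad U=\bigoplus_iW_i^{\oplus(q_i+1)},\qquad U_i=W_i^{\oplus q_i}\subset U,$$

$$X=S(U_1)\times\dots\times S(U_R)\times S(U).$$

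**Lemma A.1.** *Let $m<2B$. Every continuous map $\Psi:X\to\mathbb R^m$ that is invariant under the diagonal action of $E$ and odd in its last argument has a zero.*

*Proof.* Let $\Gamma=E\times\mathbb Z/2$, where the second factor negates the last argument, and let $t$ be the character of that factor. Then $\Psi$ is equivariant into the sum of $m$ copies of $t$. If $\Psi$ has no zero, (F3) gives $t^m=0$ in $H_\Gamma^*(X)$. We show that this forces $m\ge2B$.

Define

$$P_i(t)=\prod_{\chi\in\operatorname{span}(\xi_1,\dots,\xi_i)}(t+\chi),\qquad e_i=P_{i-1}(\xi_i),$$

so that $P_0=t$. By induction, each $P_i$ is additive in its argument and

$$P_i(t)=P_{i-1}(t)\,P_{i-1}(t+\xi_i)=P_{i-1}(t)\big(P_{i-1}(t)+e_i\big).\tag{9}$$

By (F1), the representations whose spheres make up $X$ have Euler classes $e_1^{q_1},\dots,e_R^{q_R}$ and

$$\Theta=\prod_{i=1}^R(P_{i-1}+e_i)^{q_i+1}.$$

Each class is monic in a variable that is absent from the preceding classes, namely $\xi_1,\dots,\xi_R,t$ in turn. Each is therefore not a zero divisor modulo the preceding ones. Repeated use of (F2) gives

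$$H_\Gamma^*(X)=\mathcal A[t]/(\Theta),\qquad\mathcal A=\mathbb F_2[\xi_1,\dots,\xi_R]/(e_1^{q_1},\dots,e_R^{q_R}).$$

The products $\prod_i e_i^{k_i}$ with $0\le k_i<q_i$ are linearly independent in $\mathcal A$. To see this, use the lexicographic order with $\xi_R>\dots>\xi_1$. The relations have pairwise coprime leading monomials $\xi_i^{b_i}$, so they form a Gröbner basis. The products have distinct leading monomials $\prod_i\xi_i^{2^{i-1}k_i}$, none of which is divisible by any $\xi_i^{b_i}$.

Consequently, the subring of $\mathcal A$ generated by the $e_i$ is the polynomial ring on them modulo only the relations $e_i^{q_i}=0$. We may extract coefficients of the $e_i$ in this subring.

By (9), $P_i$ is a polynomial in $t,e_1,\dots,e_i$. Both $P_i$ and $P_{i-1}+e_i$ are a power of $t$ plus a nilpotent element. They are therefore invertible as Laurent polynomials in $t$ over the subring, and so is $\Theta$. We claim that

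$$\text{the coefficient of }\prod_i e_i^{q_i-1}\text{ in }\Theta^{-1}\text{ is }t^{-2B}.\tag{10}$$

Put $c_i=2^{1-i}\sum_{j>i}b_j$ for $0\le i\le R$. Then

$$c_R=0,\qquad c_{i-1}=2c_i+2q_i,\qquad c_0=2B.$$

For $i\ge1$, the number $q_i$ divides $c_i$, because $b_i$ divides every $b_j$ with $j>i$. Also $(P_{i-1}+e_i)^{q_i}=P_{i-1}^{q_i}$, because $q_i$ is a power of two and $e_i^{q_i}=0$. Using (9), we get

$$\begin{aligned}
P_i^{-c_i}(P_{i-1}+e_i)^{-q_i-1}
&=P_{i-1}^{-c_i}(P_{i-1}+e_i)^{-c_i-q_i-1}\\
&=P_{i-1}^{-2c_i-q_i}(P_{i-1}+e_i)^{-1}\\
&=\sum_{k=0}^{q_i-1}e_i^k\,P_{i-1}^{-2c_i-q_i-k-1}.
\end{aligned}$$

The coefficient of $e_i^{q_i-1}$ here is $P_{i-1}^{-c_{i-1}}$. The factors of $\Theta$ with index below $i$ do not involve $e_i$. Extracting coefficients for $i=R,R-1,\dots,1$ in turn therefore leaves $P_0^{-c_0}=t^{-2B}$, which proves (10).

If $t^m=\Theta Q$ with $Q\in\mathcal A[t]$, then $\Theta^{-1}=t^{-m}Q$ contains no power of $t$ below $t^{-m}$. By (10), $m\ge2B$. ∎

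**Lemma A.2.** *Suppose that $E$ acts on the $n$ vertices with at least one orbit of size $2^R$, and that the induced representation $\mathbb R^D$ contains $U$ for some admissible sequence. Let $F:[0,1]^D\to\mathbb R^m$ be continuous and $S_n$-invariant, with $m<2B$. Then $F$ takes the same value on two graphs that have no nontrivial automorphism and lie at distance*

$$\varepsilon=\frac1{(D+1)(2\sqrt R+2)} .$$

*Proof.* Let $x_0$ assign distinct values from $\{1,\dots,D\}/(D+1)$ to the distinct $E$-orbits of coordinates. We first show that its stabilizer in $S_n$ is exactly $E$.

Suppose $\pi$ fixes $x_0$. Since $d_e\ge1$, it preserves every $E$-orbit of unordered vertex pairs. Let $O$ be a vertex orbit of size $2^R$, and let $o\in O$. For $g\ne1$, the orbit of $\{o,go\}$ is a perfect matching of $O$, so $\pi O=O$. After composing $\pi$ with an element of $E$, we may assume $\pi o=o$.

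For any $v\ne o$, the only pair containing $o$ in the orbit of $\{o,v\}$ is $\{o,v\}$ itself. Indeed, $go=o$ implies $g=1$, and $gv=o$ implies $go=v$. Hence $\pi v=v$, as required.

For $(u_1,\dots,u_R,w)\in X$, put $u=\sum_i u_i$ and

$$x^\pm=x_0+\varepsilon\,(u\pm w/2).$$

The spaces $U_i$ share no character, so they are orthogonal and $\|u\|_2=\sqrt R$. In particular, $x^\pm\in[0,1]^D$.

The map $\Psi=F(x^+)-F(x^-)$ is continuous, $E$-invariant and odd in $w$. By Lemma A.1, it has a zero. Since $\|x^+-x^-\|_2=\varepsilon$, it remains to show that

$$\|\pi y-y'\|_2\ge\varepsilon\qquad\text{for all }\pi\ne1\text{ and }y,y'\in\{x^+,x^-\}.$$

If $\pi\notin E$, then $\|\pi x_0-x_0\|_2\ge1/(D+1)$, so

$$\|\pi y-y'\|_2\ge\frac1{D+1}-\varepsilon(2\sqrt R+1)=\varepsilon .$$

If $\pi\in E\setminus\{1\}$, take the least $i$ with $\xi_i(\pi)\ne0$. Then $\pi$ acts as $-1$ on $U_i$, so $\|\pi u-u\|_2\ge2$. Thus $\|\pi y-y'\|_2\ge2\varepsilon-\varepsilon=\varepsilon$. ∎

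**Lemma A.3.** *For fixed $d_v,d_e$ and all large $n$, there are an action and an admissible sequence as in Lemma A.2 with $2^R\le n^{2/3}$ and $B\ge D-O(n^{5/3})$.*

*Proof.* **(1) The sequence.** Let $C_1$ be a constant, to be chosen below, and take the binary expansion

$$D':=\lfloor D-C_1n^{5/3}\rfloor=2^a+\sum_{k=1}^{a}\delta_k2^{a-k}.$$

Put $h=\lfloor\frac13\log_2n\rfloor$. For each $k=1,\dots,h$, list the number $2^{a-k}$ exactly $1+\delta_k$ times. Sort the list as $b_1\le\dots\le b_R$.

Then $R\le2h$, so $2^R\le n^{2/3}$. Also $b_{i+1}\le2b_i$ and $b_1=2^{a-h}=\Theta(n^{5/3})$. For large $n$, the numbers $q_i=b_i/2^{i-1}$ are therefore integers, and they form an admissible sequence. Moreover,

$$B+b_1=2^a+\sum_{k=1}^h\delta_k2^{a-k}\in(D'-b_1,\,D'],$$

which gives $B\ge D-O(n^{5/3})$.

Set $b_{R+1}=q_{R+1}=0$ and $p_i=2b_i-b_{i+1}\ge0$. Then

$$\sum_ip_i=B+b_1\le D',\qquad p_i/2^i=q_i-q_{i+1}.\tag{11}$$

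**(2) The action.** Let $E_i$ be the common kernel of $\xi_1,\dots,\xi_i$. We build the vertex set in stages $i=1,\dots,R$, adding copies of the $E$-set $E/E_i$ one at a time during stage $i$.

Say that an edge coordinate has *type $i$* if its endpoints lie in different copies and the later of the two copies was added in stage $i$. Stage $i$ ends as soon as there are at least $p_i+2^i$ coordinates of type $i$.

We claim that $n$ vertices suffice. Otherwise, consider the first copy that does not fit. More than $n-2^R$ vertices have been placed by then, and they carry at least $D-O(n2^R)$ edge coordinates.

On the other hand, one copy added in stage $i$ creates $O(n2^i)$ coordinates, so at most $p_i+O(n2^i)$ coordinates have type $i$. Only $O(n2^R)$ edge coordinates have both endpoints in the same copy. By (11), the total is at most $D'+O(n2^R)$.

The implied constants in these two counts depend only on $d_v$ and $d_e$, and $n2^R\le n^{5/3}$. For large enough $C_1$, the counts contradict each other. This proves the claim.

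Let $E$ fix all remaining vertices. Stage $R$ adds at least one copy, which is an orbit of size $2^R$.

**(3) The representation.** The endpoints of a coordinate of type $j$ lie in different orbits, so $E$ cannot exchange them. One has stabilizer $E_j$, and the other has a stabilizer containing $E_j$. The coordinate therefore has stabilizer $E_j$.

It follows that the coordinates of type $j$ form at least $p_j/2^j+1$ orbits isomorphic to $E/E_j$. Each such orbit spans a copy of $\mathbb R\oplus W_1\oplus\dots\oplus W_j$. By (11), the number of copies of $W_i$ in $\mathbb R^D$ is at least

$$\sum_{j\ge i}\big(p_j/2^j+1\big)\ge q_i+1 .$$

Thus $\mathbb R^D$ contains $U$. ∎

To finish the proof of Theorem 2.3, take the action from Lemma A.3 and choose $C_0$ so that $2D-C_0n^{5/3}<2B$ for all large $n$. Lemma A.2 gives the required collision. Since $D=O(n^2)$ and $R\le\log_2n$, its distance $\varepsilon$ is at least $n^{-3}$ for large $n$. ∎

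## Proof of Remark 2.1

The upper bound is Theorem 2.1. For the lower bound, let $E=(\mathbb Z/2)^R$ act regularly on $2^R$ vertices and fix the other two.

The edges inside the regular orbit form one orbit $E/\langle g\rangle$ for each $g\ne1$. A nontrivial character occurs in the span of this orbit exactly when it vanishes on $g$, which happens for $2^{R-1}-1$ choices of $g$. The edges from the regular orbit to the two fixed vertices supply two more copies of each character.

Every nontrivial character thus has multiplicity $2^{R-1}+1$, and Lemma A.2 applies with all $q_i=2^{R-1}$. A continuous most-expressive representation therefore needs at least

$$2B=2^R(2^R-1)=(n-2)(n-3)$$

coordinates. ∎
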